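\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{How Far Gradient Projection Can Be Improved\\ for Nonconvex Optimization on the $\ell_1$ Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Wang, Wang and Yang proved an $O(1/k)$ rate for the squared optimality residual of an inexact gradient projection method on smooth nonconvex problems, and applied the method on the $\ell_1$ ball. We determine how far this rate can be improved on that set. Consider objectives with $L$-Lipschitz gradient and optimality gap at most $\Delta$ at the origin, on the $\ell_1$ ball of radius $\tau$ in $\R^n$. If $k\ge4$ and $n\ge(8\log_2k)^3$, the smallest expected residual that a deterministic or randomized method can guarantee with $k$ evaluations of the function and its gradient is, up to absolute constants,
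\[
\frac1k\,\min\Big\{\frac{\Delta}{L},\ \tau^2,\ \tau^2\,\frac{\log n}{\log k}\Big\}.
\]
For $\Delta=L\tau^2$, inexact gradient projection from the origin, with a fixed threshold and no relaxation, misses this rate by a factor of order $\max\{1,\log k/\log n\}$. A warm start from a sparse grid removes the factor. The matching bounds extend to parallel queries and to $\ell_\nu$ balls with $1\le\nu\le2$. The lower bound comes from a smooth binary counter with hidden sparse keys.
\end{abstract}

\noindent\textbf{Keywords:} gradient projection methods, inexact optimization, $\ell_1$ ball, oracle complexity, lower bounds.

\section{Introduction}

This paper concerns the number of gradient evaluations needed to find an approximately stationary point of a smooth function on an $\ell_1$ ball. This constraint is a common way to promote sparsity, for instance in regression \cite{Tib} and in principal component analysis \cite{JTU}, and the objective is often nonconvex.

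The usual tool for such problems is the gradient projection method, whose projections may be computed approximately \cite{BMR}. The Inexact Gradient Projection Method (IGPM) of Zhang et al.~\cite{ZWWY} accepts an approximate projection once a ratio of primal and dual quantities reaches a threshold. They show that the average of the squared residual over $k$ iterations is $O(1/k)$ without convexity. With stepsize $1/L$, the main term of their bound has order $\Delta/(Lk)$, where $L$ is the Lipschitz constant of the gradient and $\Delta$ is the initial gap. Their application is the $\ell_1$ ball, but the bound uses no property of the feasible set other than convexity. An $\ell_1$ ball is far smaller than the Euclidean ball of the same radius $\tau$, so one may hope that another analysis or another method does better on it.

The known lower bounds do not settle this question. Carmon et al.~\cite{CDHS} showed that the rate $\Delta/(Lk)$ is optimal for unconstrained problems in high dimension, and Zhou et al.~\cite{ZHTS} treated parallel queries. The function in \cite{CDHS} is a chain: to reach a squared residual $E$, a method must raise about $k$ coordinates, one after another, to a size of order $\sqrt E$. The end of the chain has $\ell_1$ norm of order $k\sqrt E$. Fitting it into the $\ell_1$ ball therefore gives only a bound of order $\tau^2/k^2$. Recent work has brought the unconstrained lower bound down to fixed dimension \cite{Dim7,FixedDim}; see \cite[Section~2]{Dim7} for intermediate results, including one in logarithmic dimension. However, Theorem~\ref{t.upper} below shows that no construction in dimension $k^{o(1)}$ can give the bound $\tau^2/k$ on the $\ell_1$ ball. The constrained lower bound of \cite{Barrier} uses a specially designed feasible set.

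On the algorithmic side, Vavasis \cite{Vav} observed that gradient descent on a cube of fixed dimension is accelerated by starting from the best point of a grid. Bubeck and Mikulincer \cite{BM} improved on this method in every fixed dimension and also studied parallel queries.

In this paper, we find the optimal rate on the $\ell_1$ ball, including its dependence on the dimension. We allow $Q$ queries in $k$ rounds, where $4\le k\le Q$; the sequential case is $Q=k$. The contributions are as follows.
\begin{itemize}
\item For $n\ge(8\log_2Q)^3$, every deterministic or randomized method has worst-case expected residual at least a constant times
\[
\frac1k\,\min\Big\{\frac{\Delta}{L},\ \tau^2,\ \tau^2\,\frac{\log n}{\log Q}\Big\}.
\]
We replace the chain by a binary counter with $O(\log k)$ registers of geometrically increasing size. The counter needs more than $k$ rounds to finish, and each register is reused many times.

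\item IGPM attains this bound after one round of queries on a sparse grid. Hence the strategy of Vavasis is optimal, up to absolute constants, in this range of dimensions. We prove both bounds for all $\ell_\nu$ balls with $1\le\nu\le2$.

\item The factor $\log n/\log Q$ cannot be obtained by a better analysis of IGPM itself. For $\Delta=L\tau^2$, a run from the origin can keep a residual of order $\tau^2/k$ for $k$ iterations in dimension $O(\log k)$.
\end{itemize}

Several ingredients are borrowed. Revealing random directions one round at a time follows \cite{Nem,CDHS}. The register sizes $2^{j/2}$ and the curve in \S\ref{s.cold} follow the multiscale embeddings of Assouad \cite{Ass}. The covering and packing estimates for $\ell_\nu$ balls are classical \cite{Sch}, and we prove the simple versions that we need. The main new ingredient is the objective constructed in \S\ref{s.hard}.

\subsection{Organization}
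The oracle model and the warm-started method are described in \S\ref{s.alg}. In \S\ref{s.hard} we build the hard instances and prove a lower bound for every closed convex set that contains a certain product set. The bounds on norm balls are derived in \S\ref{s.ball}, and \S\ref{s.con} concludes.

\subsection{Notation}
Logarithms are to base $2$, and $(a)_+=\max\{a,0\}$. The Euclidean norm is $\|\cdot\|$, and $\B^n_\nu(\tau)=\{x\in\R^n:\|x\|_\nu\le\tau\}$. The Euclidean projection onto a closed convex set $\Omega$ is $\Pcal_\Omega$. A function $f:\R^n\to\R$ is \emph{$L$-smooth} if its gradient is $L$-Lipschitz in the Euclidean norm. Its \emph{residual} on $\Omega$ is
\begin{equation}\label{f.res}
E(x)=\big\|x-\Pcal_\Omega\big(x-\nabla f(x)/L\big)\big\|^2 .
\end{equation}
This is the quantity $E(x;1/L)$ of \cite{ZWWY}.

\section{Problem and Algorithm Description}\label{s.alg}

Let $L,\Delta,\tau>0$ and $1\le\nu\le2$. We consider
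\[
\min_x\ f(x)\quad\text{s.t.}\quad x\in\Omega:=\B^n_\nu(\tau),
\]
where $f$ belongs to the class $\Fcal(L,\Delta)$ of $L$-smooth functions with $f(0)-\min_\Omega f\le\Delta$. The case of main interest is $\nu=1$.

A \emph{$(k,Q)$-method} works in at most $k$ rounds. In each round it chooses finitely many points of $\R^n$ and receives $f$ and $\nabla f$ at these points. It uses at most $Q$ points in total and then returns a point $\hat x\in\Omega$. Its choices are measurable functions of a random seed and of the earlier answers, and they respect these budgets for every sequence of answers. The method knows $\Omega$, $L$ and $\Delta$. All other computations, including projections, are free. The best possible guarantee is
\[
\mathcal E(k,Q)=\inf_{(k,Q)\text{-methods}}\ \sup_{f\in\Fcal(L,\Delta)}\ \mathbb E\,[E(\hat x)] .
\]
A method may return its best feasible query point, so a lower bound on $\mathcal E(k,Q)$ also applies to averages of the residual over such points. Our bounds are stated in terms of
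\begin{equation}\label{f.Lambda}
\theta=\min\Big\{1,\frac{\log n}{\log Q}\Big\}
\quad\text{and}\quad
\Lambda=\min\Big\{\frac{\Delta}{L},\ \tau^2\theta^{2/\nu-1}\Big\}.
\end{equation}

We next recall IGPM with stepsize $1/L$. At $x_t\in\Omega$, put $v_t=x_t-\nabla f(x_t)/L$. The projection subproblem has the primal and dual objectives
\[
p(z;x_t)=\tfrac12\|z-v_t\|^2,\qquad
q(u;x_t)=\la u,v_t\ra-\tfrac12\|u\|^2-\max_{z\in\Omega}\la u,z\ra .
\]
Given a threshold $\gamma\in(0,1)$ and relaxations $\omega_t\ge0$, IGPM accepts any $x_{t+1}\in\Omega$ with $p(x_{t+1};x_t)\le p(x_t;x_t)$ for which some $u$ satisfies
\begin{equation}\label{f.crit}
p(x_t;x_t)-p(x_{t+1};x_t)+\omega_t\ \ge\ \gamma\big(p(x_t;x_t)-q(u;x_t)+\omega_t\big).
\end{equation}
By strong duality, the exact projection is always acceptable. With $\hat\omega=\sum_t\omega_t<\infty$, Theorem~3.8 of \cite{ZWWY} states that for every $L$-smooth $f$ and every $k\ge1$,
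\begin{equation}\label{f.source}
\frac1k\sum_{t=0}^{k-1}E(x_t)\le\frac{2}{\gamma k}\Big(\frac{f(x_0)-\min_\Omega f}{L}+(1-\gamma)\hat\omega\Big).
\end{equation}

Algorithm~\ref{a.warm} spends up to half of its queries on reducing the gap in \eqref{f.source}. Its second step amounts to one exact projection for each grid point.

\begin{algorithm}[ht]
\caption{IGPM with a sparse warm start}\label{a.warm}
\begin{algorithmic}[1]
\STATE Set $\kappa=\lfloor\log(Q/2)/\log(2n+1)\rfloor$. Let $\Gcal=\{0\}$ if $\kappa=0$, and $\Gcal=\Omega\cap\tau\kappa^{-1/\nu}\mathbb Z^n$ otherwise.
\STATE Query all points of $\Gcal$ in one round. Let $x_0$ minimize over $y\in\Omega$ the function
\[
\bar f(y)=\min_{w\in\Gcal}\big\{f(w)+\la\nabla f(w),y-w\ra+\tfrac L2\|y-w\|^2\big\}.
\]
\STATE Run $\lfloor k/2\rfloor$ iterations of IGPM from $x_0$, using \eqref{f.crit}.
\STATE Return the point of smallest residual among $x_0,\dots,x_{\lfloor k/2\rfloor-1}$.
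\end{algorithmic}
\end{algorithm}

\section{Construction of Hard Instances}\label{s.hard}

The idea of the construction is as follows. The variable is divided into registers, one for each bit of a counter. A bit reads $1$ when its register is close to a secret key, and the key depends on the higher bits. The gradient draws the register of the lowest zero bit towards its key. When it arrives, the keys of all lower bits change, so these bits read $0$ again and their registers can be reused. Bit $j$ accounts for a decrease of order $2^j$ in the objective, and smoothness permits this in a register of size $2^{j/2}$.

\subsection{The objective}

Fix positive integers $J,r,m$ with $Jrm\le n$, and put $T=2^J$ and $s_j=2^{j/2}$. We split $x\in\R^n$ into blocks $x^{(0)},\dots,x^{(J-1)}\in\R^{rm}$ and a possibly empty remainder.

Divide the coordinates of $\R^{rm}$ into $r$ groups of size $m$. Let $\Ccal$ be the set of vectors that have exactly one nonzero entry in each group, this entry being $8/\sqrt r$. The elements of $\Ccal$ are called \emph{keys}, and they have Euclidean norm $8$. Define
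\[
K=\prod_{j=0}^{J-1}s_j\conv(\Ccal\cup\{0\})\ \times\{0\}\ \subset\R^n .
\]
Every key has $\ell_\nu$ norm $8r^{1/\nu-1/2}$, and $\sum_{j<J}s_j\le(1+\sqrt2)\sqrt T$. Hence
\begin{equation}\label{f.size}
\|x\|_\nu^2\le400\,r^{2/\nu-1}\,T\qquad\text{for all }x\in K .
\end{equation}

The states of the counter are the leaves of a binary tree of dyadic intervals with root $[0,T]$. A node $I=[a,b]$ of length $|I|=b-a$ is a \emph{leaf} if $|I|^2$ divides $b$. Otherwise it is split at its midpoint $t$ into the children $I^-=[a,t]$ and $I^+=[t,b]$. The root is split, and nodes of length one are leaves. The purpose of stopping early is Lemma~\ref{l.tree}(ii), which is needed for smoothness.

Let $t_1<\dots<t_N$ be the split points, and put $t_0=0$ and $t_{N+1}=T$. The leaves are the intervals $[t_i,t_{i+1}]$. For $1\le i\le N$, the leaves $[t_{i-1},t_i]$ and $[t_i,t_{i+1}]$ lie in the left and right subtrees, respectively, of the node split at $t_i$.

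The \emph{level} $j(t)$ of a positive integer $t$ is the largest $j$ such that $2^j$ divides $t$. If $[a,b]$ has length $2^{j+1}$, its midpoint has level $j$, all other integers in $(a,b)$ have lower level, and $b$ has higher level.

\begin{lemma}\label{l.tree}
The tree has the following properties.
\begin{enumerate}
\item[(i)] $T/2\le N<T$.
\item[(ii)] Every node $I=[a,b]$ satisfies $s_{j(b)}\le\sqrt2\,|I|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $N<T$. If a leaf $I=[a,b]$ has length $2^i$, then $4^i$ divides $b$, so
\[
|I|-1=\sum_{l=1}^i2^{l-1}\le\sum_{l\ge1:\ 4^l\mid b}2^{l-1}.
\]
The $N+1$ leaves have distinct right endpoints in $\{1,\dots,T\}$. Summing over them gives
\[
T-(N+1)\le\sum_{l\ge1}2^{l-1}\lfloor T/4^l\rfloor<T/2 .
\]
Since $T/2$ is an integer, (i) follows.

Every node shares its right endpoint with a leaf that it contains, so it suffices to prove (ii) for leaves. If a leaf $I$ is a left child, then $2^{j(b)}=|I|$. If it is a right child, then $4|I|^2$ does not divide $b$, because its parent was split. In both cases $2^{j(b)}\le2|I|^2$.
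\end{proof}

We use three profiles on $[0,\infty)$, namely
\[
\sigma(\rho)=\int_\rho^\infty(1-|u-2|)_+\,du,\qquad
\phi_\alpha(\rho)=\int_\rho^\infty\min\{u,1,(\alpha+1-u)_+\}\,du\quad(\alpha=3,17).
\]
The function $\sigma$ equals $1$ on $[0,1]$ and $0$ on $[3,\infty)$. The function $\phi_\alpha$ takes values in $[0,\alpha]$, has slope $-1$ on $[1,\alpha]$, and vanishes on $[\alpha+1,\infty)$. For each of these profiles $\psi$, the derivative $\psi'$ is $1$-Lipschitz, lies in $[-1,0]$ and vanishes at $0$. Thus $|\psi''|\le1$ almost everywhere and $|\psi'(\rho)|\le\rho$. It follows that $y\mapsto\psi(\|y\|)$ is $1$-smooth, with gradient of norm at most $1$.

Assign a key $c_t\in\Ccal$ to every split point $t$. With $j=j(t)$, define
\[
\rho_t(x)=\|x^{(j)}/s_j-c_t\|,\qquad
S_t=\sigma(\rho_t),\qquad W_t=s_j\phi_3(\rho_t),\qquad U_t=s_j\phi_{17}(\rho_t),
\]
and let $U_T=0$. Here $S_t$ reads the bit, $W_t$ attracts the register to the key from nearby, and $U_t$ attracts it from afar.

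For each node we now define a function $H_I$ and a number $R_I$. For a leaf $I=[a,b]$, let $H_I=U_b$ and $R_I=17s_{j(b)}$. For a node $I$ split at $t$, let
\begin{equation}\label{f.rec}
H_I=(1-S_t)H_{I^-}+S_t\,(R_{I^-}+H_{I^+})+W_t,\qquad
R_I=R_{I^-}+R_{I^+}+3s_{j(t)} ,
\end{equation}
and write $D_I=R_{I^-}+H_{I^+}-H_{I^-}$. With $H=H_{[0,T]}$, the objective is
\begin{equation}\label{f.F}
\boxed{F(x)=\tfrac12\dist(x,K)^2-H(x).}
\end{equation}
Neither $K$ nor the numbers $R_I$ depend on the assigned keys.

\subsection{Range and smoothness}

\begin{lemma}\label{l.range}
Every node satisfies $0\le H_I\le R_I\le60|I|$, and every split node satisfies $0\le D_I\le R_I$. In particular, $F(0)-\inf F\le60T$.
\end{lemma}

\begin{proof}
The inequalities $0\le H_I\le R_I$ follow from \eqref{f.rec} by induction, and they imply the bounds on $D_I$. The recursion also gives
\[
R_{[a,b]}=17s_{j(b)}+20\sum_{i:\ a<t_i<b}s_{j(t_i)} .
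\]
At most $2^{-j-1}|I|$ integers in $(a,b)$ have level $j$. By Lemma~\ref{l.tree}(ii),
\[
R_I\le17\sqrt2\,|I|+10|I|\sum_{j\ge0}2^{-j/2}=(20+27\sqrt2)|I|\le60|I| .
\]
Finally, $F(0)\le0$ because $0\in K$, and $F\ge-R_{[0,T]}$.
\end{proof}

The next lemma shows that the smoothness constant does not grow with the depth of the tree.

\begin{lemma}\label{l.smooth}
For every assignment of keys, $F$ is $L_0$-smooth with $L_0=1300$.
\end{lemma}

\begin{proof}
Each $H_I$ is a polynomial in bounded functions with bounded Lipschitz gradients, so it has a Lipschitz gradient. To bound the constant, fix a unit vector $d$ and put $d_j=\|d^{(j)}\|$. Let primes denote derivatives along a line with direction $d$; second derivatives exist almost everywhere on the line. For a split point $t$ of level $j$, since $s_j\ge1$,
\[
|S_t'|\le d_j/s_j,\qquad |S_t''|\le d_j^2/s_j^2,\qquad
|W_t'|,|U_t'|\le d_j,\qquad |W_t''|,|U_t''|\le d_j^2 .
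\]
We claim that every node of length $2^j$ satisfies $|H_I'|\le G_j$ and $|H_I''|\le M_j$, where
\[
G_j=1+121\sum_{i<j}s_id_i,\qquad
M_j=1+\sum_{i<j}\Big(121d_i^2+\frac{4G_id_i}{s_i}\Big).
\]
For a leaf, both derivatives are at most $1$ in absolute value, so the claim holds. For a node of length $2^{j+1}$ split at $t$, we have
\begin{align*}
H_I'&=(1-S_t)H_{I^-}'+S_tH_{I^+}'+S_t'D_I+W_t',\\
H_I''&=(1-S_t)H_{I^-}''+S_tH_{I^+}''+2S_t'(H_{I^+}'-H_{I^-}')+S_t''D_I+W_t'' .
\end{align*}
Lemma~\ref{l.range} gives $0\le D_I\le120s_j^2$. By induction,
\[
|H_I'|\le G_j+120s_jd_j+d_j\le G_{j+1},\qquad
|H_I''|\le M_j+\frac{4G_jd_j}{s_j}+121d_j^2=M_{j+1},
\]
which proves the claim.

Since $\sum_jd_j^2\le1$, the Cauchy--Schwarz inequality yields
\begin{align*}
M_J&\le122+4\sum_j2^{-j/2}d_j+484\sum_{l\ge1}2^{-l/2}\sum_id_id_{i+l}\\
&\le122+4\sqrt2+484(1+\sqrt2)<1299 .
\end{align*}
This holds on every line, so every mollification of $H$ has a Hessian of norm at most $1299$. Hence $H$ is $1299$-smooth. The function $\frac12\dist(\cdot,K)^2$ is $1$-smooth because $K$ is convex.
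\end{proof}

\subsection{The optimality residual}

We now show that the residual is small only near the last key. For a split point $t$ of level $j$, let $w_t(z)\in\R^n$ be the vector whose $j$th block is $s_jc_t-z^{(j)}$ and whose other entries are zero. Then $\|w_t(z)\|=s_j\rho_t(z)$.

\begin{lemma}\label{l.grad}
Let $z\in\R^n$.
\begin{enumerate}
\item[(i)] For every node $I=[a,b]$, the vector $\nabla H_I(z)$ is a nonnegative combination of the vectors $w_t(z)$, where $t$ ranges over the split points in $(a,b]$.
\item[(ii)] Suppose that $\dist(z,K)\le1$ and $\rho_{t_N}(z)>1$. Then there are a split point $t$ with $\rho_t(z)>1$ and a number $\mu\ge1$ such that $\nabla H(z)$ agrees with $\mu w_t(z)/\|w_t(z)\|$ on block $j(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The profiles are nonincreasing, so $\nabla S_t$, $\nabla W_t$ and $\nabla U_t$ are nonnegative multiples of $w_t$. Since $D_I\ge0$, part (i) follows by induction from
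\begin{equation}\label{f.gradrec}
\nabla H_I=(1-S_t)\nabla H_{I^-}+S_t\nabla H_{I^+}+D_I\nabla S_t+\nabla W_t .
\end{equation}

For (ii), walk down from the root. At a node split at $t$, go left if $\rho_t(z)\ge3$, go right if $\rho_t(z)\le1$, and stop otherwise. Let $I$ be the node at which the walk ends. At every earlier node we have $\nabla S_t(z)=0$, and the chosen child has coefficient $1$ in \eqref{f.gradrec}. Therefore
\begin{equation}\label{f.walk}
\nabla H(z)=\nabla H_I(z)+\sum_{t'}\nabla W_{t'}(z),
\end{equation}
where $t'$ ranges over the split points of the proper ancestors of $I$. These points have distinct levels.

\emph{Case (a): $I=[a,b]$ is split at $t$, and $1<\rho_t(z)<3$.} All points $t'$ in \eqref{f.walk} have level above $j(t)$, and $t$ is the only split point in $(a,b]$ of level $j(t)$. By (i), every term of \eqref{f.gradrec} contributes a nonnegative multiple of $w_t(z)$ to block $j(t)$. The term $\nabla W_t(z)$ has norm $1$, so $\mu\ge1$.

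\emph{Case (b): $I=[a,b]$ is a leaf.} If $b=T$, the walk went right at $t_N$, contrary to $\rho_{t_N}(z)>1$. So $b$ is a split point, the walk went left there, and $\rho_b(z)\ge3$. Put $j=j(b)$. From $\dist(z,K)\le1$ we get $\|z^{(j)}\|\le8s_j+1$, and hence $\rho_b(z)\le17$. Thus $\|\nabla U_b(z)\|=1$. The only terms of \eqref{f.walk} that contribute to block $j$ are $\nabla U_b(z)$ and $\nabla W_b(z)$. The statement holds with $t=b$.
\end{proof}

\begin{lemma}\label{l.res}
Let $\Omega'\supseteq K$ be closed and convex. If $\rho_{t_N}(x)>4$, then
\[
\big\|x-\Pcal_{\Omega'}\big(x-\nabla F(x)/L_0\big)\big\|^2\ge\frac1{8L_0^2}.
\]
\end{lemma}

\begin{proof}
Let $z=\Pcal_{\Omega'}(x-\nabla F(x)/L_0)$. We may assume $\|x-z\|\le1$, and then $\rho_{t_N}(z)>1$. For $y\in\Omega'$, the projection inequality gives $\la\nabla F(x),y-z\ra\ge L_0\la x-z,y-z\ra$. With Lemma~\ref{l.smooth}, this implies
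\[
\la\nabla F(z),y-z\ra\ge-2L_0\|x-z\|\,\|y-z\| .
\]
It therefore suffices to find $y\in K$ with $y\ne z$ and
\begin{equation}\label{f.slope}
\la\nabla F(z),y-z\ra\le-\|y-z\|/\sqrt2 .
\end{equation}

Let $\bar z=\Pcal_K(z)$, so that $\nabla F(z)=z-\bar z-\nabla H(z)$. The set $K$ is a product, and its $j$th factor contains $s_jc_t$ for every split point $t$ of level $j$. The projection inequality in this factor gives $\la w_t(z),\bar z-z\ra\ge0$. By Lemma~\ref{l.grad}(i), each block of $\nabla H(z)$ has a nonnegative inner product with the same block of $\bar z-z$.

If $\|z-\bar z\|>1$, take $y=\bar z$. Then $\la\nabla F(z),y-z\ra\le-\|y-z\|^2$, and \eqref{f.slope} holds.

Otherwise take $t$ from Lemma~\ref{l.grad}(ii), and obtain $y\in K$ from $\bar z$ by replacing block $j(t)$ with $s_{j(t)}c_t$. Since $y\in K$, we have $\la z-\bar z,y-z\ra\le0$. Block $j(t)$ contributes at least $\|w_t(z)\|$ to $\la\nabla H(z),y-z\ra$, and the other blocks contribute nonnegative amounts. Hence $\la\nabla F(z),y-z\ra\le-\|w_t(z)\|$. Moreover $\|w_t(z)\|>1$, so $y\ne z$ and
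\[
\|y-z\|^2\le\|w_t(z)\|^2+1\le2\|w_t(z)\|^2 .
\]
This proves \eqref{f.slope}.
\end{proof}

\subsection{Hiding the keys}

It remains to show that a method is unlikely to learn more than one key in each round. In the following theorem, methods and residuals refer to $\Omega'$ and to the constant $L_0$.

\begin{theorem}\label{t.general}
Let $\Omega'\supseteq K$ be closed and convex, and suppose that
\begin{equation}\label{f.cond}
T\ge2(k+1)\qquad\text{and}\qquad (Q+1)\,T\,(4/m)^{r/2}\le\tfrac12 .
\end{equation}
For every $(k,Q)$-method there is an assignment of keys such that its output on $F$ has residual at least $1/(8L_0^2)$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Draw the keys independently and uniformly from $\Ccal$. Two keys that differ in $h$ groups have squared distance $128h/r$. If both lie in a closed ball of radius $4$, then $h\le r/2$. Such a ball therefore contains at most $2^rm^{r/2}$ of the $m^r$ keys. For every fixed $x$ and every split point $t$, we obtain
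\begin{equation}\label{f.small}
\mathbb P\big(\rho_t(x)\le4\big)\le(4/m)^{r/2}.
\end{equation}

For $1\le i\le N$, define $F_i$ as in \eqref{f.rec}--\eqref{f.F}, but with $S_{t_l}$ and $W_{t_l}$ replaced by zero for all $l\ge i$. Then $F=F_i$ on the open set
\[
O_i=\{x:\rho_{t_l}(x)>4\text{ for all }l\text{ with }i\le l\le N\}.
\]
For $l>i$, the term $U_{t_l}$ occurs only at the leaf $[t_{l-1},t_l]$. This leaf lies in the right subtree of the node split at $t_{l-1}$, so the term is multiplied by $S_{t_{l-1}}$, which has been replaced by zero. Hence $F_i$ depends only on $c_{t_1},\dots,c_{t_i}$.

By Lemma~\ref{l.tree}(i) and \eqref{f.cond}, $k+1\le N<T$. Consider an auxiliary run in which the queries of round $i$ are answered with $F_i$, and regard the output as a single query in round $k+1$. The queries of round $i$ are determined by the seed and by $c_{t_1},\dots,c_{t_{i-1}}$. Conditionally on these data, \eqref{f.small} shows that each such query lies outside $O_i$ with probability at most $N(4/m)^{r/2}$. There are at most $Q+1$ queries, so the expected number of these failures is at most $1/2$.

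With probability at least $1/2$ there is no failure. In that event, induction on the rounds shows that the auxiliary run coincides with the run on $F$. Its output lies in $O_{k+1}$, so $\rho_{t_N}(\hat x)>4$ and Lemma~\ref{l.res} applies. By averaging, some fixed assignment of keys gives this conclusion with probability at least $1/2$ over the seed.
\end{proof}

\section{Worst-Case Complexity on the $\ell_1$ Ball}\label{s.ball}

We return to $\Omega=\B^n_\nu(\tau)$, with $\theta$ and $\Lambda$ given by \eqref{f.Lambda}. The proofs are the same for all $\nu\in[1,2]$.

\subsection{Matching lower and upper bounds}

\begin{theorem}\label{t.lower}
Let $4\le k\le Q$ and $n\ge(8\log Q)^3$. For every $(k,Q)$-method there is $f\in\Fcal(L,\Delta)$ such that, with probability at least $1/2$,
\[
E(\hat x)\ge2\cdot10^{-13}\,\frac{\Lambda}{k}.
\]
\end{theorem}

\begin{proof}
Choose $T=2^J$ with $2(k+1)\le T<4(k+1)$, so that $T\le5k$, and set
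\[
m=\lceil n^{1/3}\rceil,\qquad r=\Big\lceil\frac{48\log Q}{\log n}\Big\rceil\le\frac{49}{\theta}.
\]
By assumption $n^{1/3}\ge8\log Q\ge16$, so $\log n\ge12$. It follows that
\[
J\le\log(5Q)\le\tfrac12n^{1/3},\qquad r\le4\log Q+1\le n^{1/3},\qquad m\le2n^{1/3},
\]
and hence $Jrm\le n$. Also $m/4\ge n^{1/6}$, which gives $(4/m)^{r/2}\le n^{-r/12}\le Q^{-4}$. Since $(Q+1)T\le\frac{25}{4}Q^2\le\frac12Q^4$, condition \eqref{f.cond} holds.

Put $\lambda^2=\Lambda/(10^5k)$ and $\Omega'=\Omega/\lambda$. By \eqref{f.size} and $0\le2/\nu-1\le1$, every $x\in K$ satisfies
\[
\|\lambda x\|_\nu^2\le\frac{400\cdot49\cdot5}{10^5}\,\theta^{1-2/\nu}\Lambda\le\tau^2 .
\]
Thus $K\subseteq\Omega'$. Define
\[
f(x)=\frac{L\lambda^2}{L_0}\,F(x/\lambda).
\]
Lemma~\ref{l.smooth} shows that $f$ is $L$-smooth. Lemma~\ref{l.range} gives $f(0)-\inf f\le60TL\lambda^2/L_0\le L\Lambda\le\Delta$. Hence $f\in\Fcal(L,\Delta)$ for every assignment of keys.

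After rescaling, a $(k,Q)$-method for $f$ on $\Omega$ is a $(k,Q)$-method for $F$ on $\Omega'$. The residual of $f$ at $x$ is $\lambda^2$ times the residual of $F$ at $x/\lambda$. By Theorem~\ref{t.general}, for some assignment of keys,
\[
E(\hat x)\ge\frac{\lambda^2}{8L_0^2}\ge2\cdot10^{-13}\,\frac\Lambda k
\]
with probability at least $1/2$.
\end{proof}

The upper bound needs no relation between $n$ and $Q$.

\begin{theorem}\label{t.upper}
Let $4\le k\le Q$ and $n\ge3$. Algorithm~\ref{a.warm} is a $(k,Q)$-method, and for every $f\in\Fcal(L,\Delta)$ its output satisfies
\[
E(\hat x)\le\frac{48\Lambda+6\hat\omega}{\gamma k}.
\]
\end{theorem}

\begin{proof}
Suppose first that $\kappa\ge1$, and put $h=\tau\kappa^{-1/\nu}$. If $hw\in\Gcal$, then $w$ is an integer vector with $\|w\|_1\le\|w\|_\nu^\nu\le\kappa$. It is thus a sum of $\kappa$ vectors, each zero or a signed coordinate vector, and $|\Gcal|\le(2n+1)^\kappa\le Q/2$. Rounding the entries of $x\in\Omega$ towards zero to multiples of $h$ gives a point of $\Gcal$ at squared distance at most
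\[
\sum_i\min\{|x_i|,h\}^2\le h^{2-\nu}\tau^\nu=\tau^2\kappa^{1-2/\nu}.
\]
If $\kappa=0$, then $|\Gcal|=1$ and $\dist(x,\Gcal)\le\tau$ on $\Omega$. In both cases the algorithm uses at most $Q/2+k/2\le Q$ queries and at most $1+k/2\le k$ rounds.

Since $Q\ge4$ and $n\ge3$,
\[
\max\{1,\kappa\}\ge\frac{\kappa+1}{2}\ge\frac{\log(Q/2)}{2\log(2n+1)}\ge\frac{\log Q}{8\log n}.
\]
Hence $\max\{1,\kappa\}\ge1/(8\theta)$, and $\dist(x,\Gcal)^2\le8\tau^2\theta^{2/\nu-1}$ on $\Omega$.

By smoothness, $f(y)\le\bar f(y)\le f(y)+L\dist(y,\Gcal)^2$. Comparing $x_0$ with $0\in\Gcal$ and with a minimizer of $f$ on $\Omega$ gives
\[
f(x_0)-\min_\Omega f\le\min\{\Delta,\ 8L\tau^2\theta^{2/\nu-1}\}\le8L\Lambda .
\]
The result follows from \eqref{f.source}, applied to $\lfloor k/2\rfloor\ge k/3$ iterations.
\end{proof}

Exact projections satisfy \eqref{f.crit} with $\omega_t=0$ for every $\gamma<1$. The two theorems therefore combine into our main result.

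\begin{corollary}\label{c.main}
Let $1\le\nu\le2$, $4\le k\le Q$ and $n\ge(8\log Q)^3$. Then
\[
10^{-13}\,\frac\Lambda k\ \le\ \mathcal E(k,Q)\ \le\ 48\,\frac\Lambda k .
\]
On the $\ell_1$ ball, $\Lambda=\min\{\Delta/L,\ \tau^2,\ \tau^2\log n/\log Q\}$.
\end{corollary}

\subsection{IGPM without a warm start}\label{s.cold}

Finally, we show that IGPM started at the origin does not gain the factor $\theta$. As in \cite{CGT}, we prescribe the iterates and interpolate. We use the following theorem \cite{Wells,THG}: for finitely many triples $(y_t,f_t,g_t)\in\R^n\times\R\times\R^n$, there is a $1$-smooth function with value $f_t$ and gradient $g_t$ at each $y_t$ if and only if, for all $t$ and $t'$,
\begin{equation}\label{f.interp}
f_{t'}-f_t-\tfrac12\la g_{t'}+g_t,y_{t'}-y_t\ra\ge\tfrac14\|g_{t'}-g_t\|^2-\tfrac14\|y_{t'}-y_t\|^2 .
\end{equation}

\begin{theorem}\label{t.cold}
Let $k\ge4$ and $n\ge2\lceil\log k\rceil+2$. There is $f\in\Fcal(L,L\tau^2)$ for which IGPM with stepsize $1/L$, exact projections and $x_0=0$ satisfies
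\[
E(x_t)\ge10^{-7}\,\tau^2/k\qquad\text{for all }0\le t<k .
\]
\end{theorem}

\begin{proof}
Let $J=\lceil\log k\rceil$ and $\eta=1/80$. Identify the first $2J+2$ coordinates with $\mathbb C^{J+1}$, set the others to zero, and define
\[
y_t=\Big(2^{j/2}\big(e^{\mathrm i\eta t2^{-j}}-1\big)\Big)_{j=0}^{J},\qquad d_t=y_{t+1}-y_t .
\]
All vectors $d_t$ have the same norm $\epsilon$, and $\eta^2/4\le\epsilon^2\le2\eta^2$. Component $j$ of $d_{t'}-d_t$ equals $e^{\mathrm i\eta2^{-j}}-1$ times component $j$ of $y_{t'}-y_t$. Hence
\begin{equation}\label{f.dlip}
\|d_{t'}-d_t\|\le\eta\|y_{t'}-y_t\| .
\end{equation}

Fix $t,t'\in\{0,\dots,k\}$ and put $u=\eta|t'-t|\le2^J$. Take the least $j\ge0$ with $u2^{-j}\le1$. Since $|e^{\mathrm ia}-1|^2\ge0.9a^2$ for $|a|\le1$, component $j$ alone gives
\begin{equation}\label{f.sep}
\|y_{t'}-y_t\|^2\ge0.9\,u^22^{-j}\ge0.4\min\{u,u^2\}.
\end{equation}

Set $f_t=-t\epsilon^2$ and $g_t=-d_t$. Let $l$ range over the integers with $\min\{t,t'\}\le l<\max\{t,t'\}$. We have $\epsilon^2-\la d_t,d_l\ra=\frac12\|d_l-d_t\|^2$. By the triangle inequality and \eqref{f.dlip}, $\|d_l-d_t\|\le\epsilon\min\{2,u\}$. Therefore
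\begin{align*}
|f_{t'}-f_t-\la g_t,y_{t'}-y_t\ra|&=\tfrac12\sum_l\|d_l-d_t\|^2\le\eta u\min\{4,u^2\}\\
&\le4\eta\min\{u,u^2\}\le\tfrac18\|y_{t'}-y_t\|^2,
\end{align*}
where the last step uses \eqref{f.sep}. By \eqref{f.dlip}, the left side of \eqref{f.interp} is at least $-(\frac18+\frac\eta2)\|y_{t'}-y_t\|^2$, and the right side is at most $-\frac14(1-\eta^2)\|y_{t'}-y_t\|^2$. So the data have a $1$-smooth interpolant $\Phi$.

We have $\|y_t\|_1\le2\sqrt2\sum_{j\le J}2^{j/2}\le14\sqrt k$. Put $\lambda=\tau/(14\sqrt k)$ and $f(x)=L\lambda^2\Phi(x/\lambda)$. The points $x_t=\lambda y_t$ lie in $\B_1^n(\tau)\subseteq\Omega$, and $x_t-\nabla f(x_t)/L=x_{t+1}$ for $t<k$. They are therefore the iterates, and $E(x_t)=\lambda^2\epsilon^2\ge10^{-7}\tau^2/k$. Finally, $\|\nabla f(0)\|=L\lambda\epsilon\le L\tau/2$, so smoothness gives $f(0)-\min_\Omega f\le L\tau^2$.
\end{proof}

To compare the results, take $\nu=1$, $\Delta=L\tau^2$, $Q=k\ge4$, $n\ge(8\log k)^3$ and $\omega_t=0$. By Theorem~\ref{t.cold} and \eqref{f.source}, the worst case of both the smallest and the average residual of IGPM from the origin lies between $10^{-7}\tau^2/k$ and $2\tau^2/(\gamma k)$. For fixed $\gamma$, Corollary~\ref{c.main} shows that this exceeds the optimum by a factor of order $\max\{1,\log k/\log n\}$.

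\section{Conclusions}\label{s.con}

We have determined, up to absolute constants, the best residual attainable for smooth nonconvex problems on the $\ell_1$ ball with $Q$ queries in $k$ rounds, for $4\le k\le Q$ and $n\ge(8\log Q)^3$. In this range, the order $\Delta/(Lk)$ obtained in \cite{ZWWY} is optimal exactly when $\Delta=O(L\tau^2\min\{1,\log n/\log Q\})$. Compared with the Euclidean ball of the same radius, the $\ell_1$ ball allows only a constant gain as long as the number of queries is polynomial in the dimension.

We have not optimized the constants, and we do not claim a matching lower bound for smaller $n$. The hard objectives are neither convex nor quadratic, so our lower bounds do not apply to least-squares problems.

\end{document}
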